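\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\GG}{\mathbf G}
\newcommand{\HH}{\mathbf H}
\newcommand{\Lscr}{\mathcal L}
\newcommand{\Nscr}{\mathcal N}
\newcommand{\Oscr}{\mathcal O}
\newcommand{\CL}{C_\Lambda}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
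\numberwithin{equation}{section}

\title[When admissibility implies well-posedness]
{When admissibility implies well-posedness and regularity:
a characterization for quasi-contractive semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{well-posed linear system, regular linear system, admissibility,
strictly proper transfer function, pseudospectrum, Frostman condition,
Schr\"odinger equation.}

\begin{document}

\begin{abstract}
We study the semigroup generators $A$ for which admissibility of a control
operator $B$ and an observation operator $C$ is enough to give a
well-posed system. For exponentially stable contraction semigroups on a
Hilbert space, we determine, up to absolute constants, the largest
increment along a horizontal segment of a transfer function with given
admissibility bounds. It is a logarithmic length of a circular projection
of a pseudospectrum of $A$. For all quasi-contractive semigroups on a
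Hilbert space, and hence for all groups, this gives necessary and
sufficient conditions for three properties: every well-posed system with
generator $A$ is regular; every admissible pair $(B,C)$ is well-posed;
every admissible pair is strictly proper. The last property holds if and
only if every admissible feedback $A+B\CL$ generates a semigroup. The
Schr\"odinger equation has all three properties on Zoll manifolds and
compact metric graphs, and none of them on flat tori of dimension at least
two. For general semigroups the conditions remain sufficient, but an
example shows that the size of the resolvent no longer decides the first
two properties.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

Before a controller is designed for a boundary controlled PDE, one has to
know that the plant is \emph{well-posed}. For a system written formally as
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
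\]
with $A$ a semigroup generator, Curtain and Weiss \cite{CW} reduced this
to three conditions: $B$ is admissible, $C$ is admissible, and the
transfer function is bounded on a right half-plane. To write the
closed-loop generator in the familiar form $A+B\CL$, one also needs
\emph{regularity}, and the loop gain has to satisfy an invertibility
condition \cite{W1,W2}. Admissibility concerns one operator at a time, and
there are many tools for it \cite{TW}. The other conditions involve $B$
and $C$ jointly.

The joint conditions are usually assumed, as in the perturbation theory of
\cite{ABE}, or verified for one class of equations at a time. We refer to
the survey \cite{TWs}, and to \cite{EJZ} for recent results on
Schr\"odinger and beam equations on an interval. The relation between
input-output regularity and the growth of a given transfer function is
studied in \cite{PSV}. For some generators, no joint verification is
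needed. In their work on the regulator problem for an anti-stable
Schr\"odinger equation, Zhou and Weiss \cite[Proposition 2.9 and
Corollary 2.10]{ZW} observed the following. If $A$ has a Riesz basis of
eigenvectors with eigenvalues $iak^2+\Oscr(1)$, $a>0$, then all admissible
$B$ and $C$ with finite-dimensional input and output spaces give a
well-posed and strictly proper system. This is what allows them to leave
the regulated output unspecified, and to close the backstepping loop with
any gain. Eigenvalue gaps had been used in a related way for collocated
second order systems in \cite{GL}. Here we ask which generators behave in
this way.

Let $A$ generate a strongly continuous semigroup $\T$ on a complex Hilbert
space $X$. An \emph{admissible pair} $(B,C)$ consists of an admissible
control operator and an admissible observation operator, with arbitrary
Hilbert input and output spaces. We consider three properties of $A$ (the
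terms are recalled in Sect.~2):

\begin{itemize}
\item[(P1)] every well-posed pair is regular;
\item[(P2)] every admissible pair is well-posed;
\item[(P3)] every admissible pair is strictly proper.
\end{itemize}

They do not change if we add a real constant to $A$ or pass to an
equivalent Hilbert norm. We call $\T$ \emph{quasi-contractive} if
$\|\T_t\|\le e^{\alpha t}$ for some $\alpha\in\R$, in some equivalent
Hilbert norm. This covers bounded perturbations of m-dissipative
operators, normal semigroups, and all groups \cite{Ha}. \textbf{For the
necessity of our conditions we assume that $\T$ is quasi-contractive}, and
then we normalize it so that
\begin{equation}\label{contr}
 \|\T_t\|\le e^{-t}\qquad\forall\, t\ge0 .
\end{equation}
No assumption is made on eigenvectors or on compactness of the resolvent.

Put $R(\la)=(\la I-A)^{-1}$ and $d(\la)=1/\|R(\la)\|$, with $d=0$ on
$\sigma(A)$. For a fixed $\eps\in(0,1]$ we introduce a
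\emph{pseudospectrum} of $A$ and its \emph{circular projections}:
\begin{equation}\label{Sigma}
 \Sigma=\{\la\in\C\ |\ d(\la)<-\eps\Re\la\},\qquad
 E_\om=\{\,|\la-i\om|\ \ |\ \la\in\Sigma\},\quad \om\in\R .
\end{equation}
These sets are open. For $0<\sigma<\sigma'<\infty$ let
\begin{equation}\label{ell}
 \ell_\om(\sigma)=\int_{E_\om}\frac{\mathrm dr}{\sigma+r},\qquad
 \ell_\om(\sigma,\sigma')=\int_{E_\om}
 \Big(\frac1{\sigma+r}-\frac1{\sigma'+r}\Big)\dd r .
\end{equation}
Note that $\ell_\om(\sigma,\sigma')\le\log(\sigma'/\sigma)$, and that
$\ell_\om(\sigma,\sigma')\uparrow\ell_\om(\sigma)$ as $\sigma'\to\infty$.

\textbf{Our objective} is to show that these integrals decide all three
properties. Assume \eqref{contr}, and let $\eps$ be a sufficiently small
absolute constant. We prove in Theorems \ref{upper} and \ref{lower} that,
with absolute constants,
\begin{equation}\label{twosided}
 \sup_{(B,C)}\|\GG(\sigma+i\om)-\GG(\sigma'+i\om)\|
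 \ \asymp\ \ell_\om(\sigma,\sigma') .
\end{equation}
Here $\GG$ is a transfer function of $(B,C)$, and the supremum is over the
pairs whose admissibility bounds are at most $1$. From this we obtain our
main result, Theorem \ref{main}:
\[
\begin{aligned}
 \text{(P1)}&\iff \ell_0(1)<\infty,\\
 \text{(P2)}&\iff \sup_{\om\in\R}\ell_\om(1)<\infty,\\
 \text{(P3)}&\iff \lim_{\sigma\to\infty}\ \sup_{\om\in\R}\ell_\om(\sigma)=0 .
\end{aligned}
\]
When one of these properties fails, it fails for a system with one input
and one output. Moreover, (P3) holds exactly when $A+B\CL$ is a generator
for all scalar admissible pairs, and (P2) holds exactly when this is true
for small gains. The implications from right to left hold for every
exponentially stable semigroup. For (P1) and (P2), the converse
implications are false in that generality (Proposition \ref{counter}).

The closest results that we know are in function theory. If the Cayley
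transform of $A$ has a scalar inner characteristic function, then the
transfer functions in question are essentially the BMO functions in a
model space. Cohn \cite{Co} showed that all of these have a radial limit
at a given point exactly when Frostman's condition holds there. The
question of their boundedness leads to the inner multipliers of Cauchy
integrals. Hru\v s\v cev and Vinogradov \cite{HV} identified these as the
Blaschke products with uniformly bounded Frostman sums. Our conditions are
pseudospectral forms of Frostman's. In our setting the characteristic
function is operator-valued and is not described by zeros and a singular
measure. The main step is to show that its approximate zeros contribute as
much as true zeros would. The use of model theory for admissibility
questions is known from \cite{JP}.

The paper is organized as follows. Sect.~2 collects background material.
The upper estimate in \eqref{twosided} is proved in Sect.~3, and the lower
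estimate in Sect.~4. In Sect.~5 we derive the three characterizations.
Sect.~6 treats groups and Schr\"odinger equations, and gives the
counterexample.

\section{Some background on admissible pairs and interpolation}

For the system theory in this section we refer to \cite{TW,TWs,W1}. We
assume here that $\T$ is exponentially stable; for other semigroups the
concepts are defined by shifting $A$. The spaces $X_1\subset X\subset
X_{-1}$ have their usual meaning, $U$ and $Y$ are complex Hilbert spaces,
and $\C_0$ is the open right half-plane.

An operator $C\in\Lscr(X_1,Y)$ is \emph{admissible} if
$x\mapsto C\T_{(\cdot)}x$ extends to a bounded operator
$\Psi_C:X\to L^2([0,\infty);Y)$. We put $\|C\|_\ad=\|\Psi_C\|$. An
operator $B\in\Lscr(U,X_{-1})$ is \emph{admissible} if $B^*$ is admissible
for $\T^*$, and $\|B\|_\ad=\|B^*\|_\ad$. An admissible pair is
\emph{scalar} if $U=Y=\C$, and \emph{normalized} if
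$\|B\|_\ad,\|C\|_\ad\le1$. A \emph{transfer function} of the pair is a
function $\GG:\rho(A)\to\Lscr(U,Y)$ such that
\begin{equation}\label{tf}
 \GG(s)-\GG(s')=(s'-s)\,CR(s)R(s')B\qquad\forall\, s,s'\in\rho(A).
\end{equation}
It exists, it is analytic, and it is unique up to an additive constant.
For a normalized pair and $s\in\C_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{basic}
 \|CR(s)\|,\ \|R(s)B\|\le\frac1{\sqrt{2\Re s}},\qquad
 \|\GG'(s)\|\le\frac1{2\Re s}.
\end{equation}

Let $J_r=rR(r)$ for $r>0$. The \emph{$\Lambda$-extension} of $C$ is
$\CL x=\lim_{r\to\infty}CJ_rx$, defined wherever the limit exists. By
\eqref{tf},
\begin{equation}\label{Lr}
 CJ_rR(s)B=(L_r\GG)(s),\qquad\text{where}\quad
 (L_r\GG)(s)=r\,\frac{\GG(s)-\GG(r)}{r-s}.
\end{equation}
Hence $R(s)Bv\in D(\CL)$ if and only if $\GG(r)v$ converges as
$r\to+\infty$. In that case $\CL R(s)Bv=\GG(s)v-\lim_r\GG(r)v$.

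\begin{definition}
An admissible pair is \emph{$\Lambda$-compatible} if
$R(1)BU\subset D(\CL)$. It is \emph{well-posed} if $\GG$ is bounded on
some right half-plane, and \emph{regular} if it is well-posed and
$\Lambda$-compatible. It is \emph{strictly proper} if one of its transfer
functions tends to $0$ in norm as $\Re s\to\infty$, uniformly in $\Im s$.
\end{definition}

By \cite{CW,W1}, this agrees with the time-domain definitions of
well-posedness and regularity. Strictly proper pairs are regular. If
$U=Y$, then $A+B\CL$ always has the domain
$\{x\in D(\CL)\ |\ Ax+B\CL x\in X\}$. The following is the feedback
theorem of Weiss \cite{W2}.

\begin{proposition}\label{feedback}
Let $(B,C)$ be a regular pair with $U=Y$. If $I-\CL R(s)B$ has a uniformly
bounded inverse on some right half-plane, then $A+B\CL$ generates a
strongly continuous semigroup, and the closed-loop system is regular.
\end{proposition}

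We also need some facts about Hardy spaces on the unit disk $\D$. We
denote by $m$ the normalized arc length on $\partial\D$, by $L^p$ the
corresponding spaces, and by $P[f]$ the Poisson integral of $f$. For
$\la\in\C$ with $\xi=-\Re\la>0$ we put
\[
 I(\la)=\big(|\la|-\xi/6,\ |\la|+\xi/6\big).
\]

\begin{lemma}\label{interp}
There is an absolute constant $M\ge1$ with the following property. Let
$\la_1,\dots,\la_n$ be points in the open left half-plane such that the
intervals $I(\la_j)$ are disjoint. Put
\[
 a_j=\frac{1+\la_j}{1-\la_j}\in\D,\qquad
 \kappa=\sum_j(1-|a_j|^2)\,\delta_{a_j}.
\]
\begin{itemize}
\item[(a)] There are $\chi_j\in H^\infty$ with $\chi_j(a_l)=\delta_{jl}$
and $\sum_j|\chi_j|\le M$.
\item[(b)] $\int|P[f]|^2\dd\kappa\le M\|f\|_2^2$ for all $f\in L^2$.
\item[(c)] If $f\in H^\infty$, $\Re f\ge0$, $f(0)\ge0$ and $t>0$, then
\[
 P[|f|^{1/2}]\le\sqrt2\,|f|^{1/2}\ \text{ on }\D,\qquad
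 \kappa\{|f|\ge t\}\le 4Mf(0)/t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_j=-\Re\la_j$. For $j\ne l$ we have
$|\la_j-\la_l|\ge(\xi_j+\xi_l)/6$, so that
$|\la_j-\la_l|/|\la_j+\overline{\la_l}|\ge1/13$. Consider a square of side
$h$ with one side on $i\R$. The intervals $I(\la_j)$ of the points in this
square lie in one interval of length $2h$. Hence $\sum\xi_j\le6h$ for
these points. By Carleson's theorem \cite[Theorem VII.1.1]{Ga}, the
$H^\infty$ interpolation constant of $(\la_j)$ has an absolute bound. By
conformal invariance the same is true for $(a_j)$, and therefore the
Carleson norm of $\kappa$ has an absolute bound. Now (a) is P.~Beurling's
theorem \cite[Theorem VII.2.1]{Ga}, and (b) is the Carleson embedding
theorem \cite[Theorem I.5.6]{Ga}.

The first inequality in (c) holds because $\Re\sqrt f$ is a bounded
harmonic function with $\Re\sqrt f\le|f|^{1/2}\le\sqrt2\Re\sqrt f$. For
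the second, let $g=f/(f+t)$. Then $|g|^2\le\Re g$, so
$\|g\|_2^2\le g(0)\le f(0)/t$. Since $|g|\ge1/2$ wherever $|f|\ge t$, it
remains to apply (b) to $g$.
\end{proof}

\section{An upper estimate for transfer functions}

In this section no contractivity is needed. The idea is to compare the
values of $\GG$ at points that are symmetric with respect to $i\R$. Their
difference is harmonic, it is bounded away from the pseudospectrum, and it
vanishes on $i\R$.

\begin{theorem}\label{upper}
Let $\T$ be exponentially stable, $0<\eps\le1$ and $M_\eps=1200/\eps^2$.
Then for every normalized pair, every $\om\in\R$ and
$0<\sigma<\sigma'<\infty$,
\[
 \|\GG(\sigma+i\om)-\GG(\sigma'+i\om)\|\le M_\eps\,\ell_\om(\sigma,\sigma').
\]
\end{theorem}

\begin{proof}
Replacing $A$ by $A-i\om I$, we may take $\om=0$. It is enough to prove
\begin{equation}\label{deriv}
 \|\GG'(\sigma)\|\le M_\eps\int_{E_0}\frac{\mathrm dr}{(\sigma+r)^2}
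 \qquad\forall\,\sigma>0
\end{equation}
and to integrate. For $\la=-\xi+iy$ with $\xi>0$, put $\la^*=\xi+iy$ and
\[
 u(\la)=\frac1\pi\int_{|\tau|\in E_0}\frac{\xi\dd\tau}{\xi^2+(\tau-y)^2},
 \qquad \Omega=\{\la\ |\ \xi>0,\ d(\la)>\eps\xi/2\}.
\]
The function $u$ is harmonic and nonnegative. The function $d$ is
$1$-Lipschitz, so $\Omega$ is open. Since $i\R\subset\rho(A)$, we have
$\overline\Omega\subset\rho(A)$.

First we show that
\begin{equation}\label{ubig}
 u(\la)\ge\frac{\eps}{10\pi}\qquad\text{if }\xi>0\text{ and }\la\notin\Omega .
\end{equation}
For such $\la$ and $|\mu-\la|<\eps\xi/4$ we have
$d(\mu)<3\eps\xi/4\le-\eps\Re\mu$, so that $\mu\in\Sigma$. Thus $E_0$
contains the interval of length $\eps\xi/2$ centered at $|\la|$. As
$0\le|\la|-|y|\le\xi$, this interval or its negative lies within distance
$2\xi$ of $y$. The integrand is at least $1/(5\xi)$ there, which gives
\eqref{ubig}.

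The function $F(\la)=\GG(\la)-\GG(\la^*)$ is harmonic on $\Omega$ and
extends continuously to $\overline\Omega$, with $F=0$ on $i\R$. By
\eqref{tf} and the resolvent identity,
\[
 F(\la)=2\xi\,CR(\la^*)\,[I+2\xi R(\la)]\,R(\la^*)B .
\]
Hence \eqref{basic} gives $\|F\|\le1+4/\eps\le5/\eps$ on $\overline\Omega$.
The function $\|F\|-50\pi\eps^{-2}u$ is subharmonic and bounded above on
$\Omega$. By \eqref{ubig}, its upper limit is at most $0$ at every finite
boundary point. We subtract $\delta\log|1-\la|$, apply the maximum
principle and let $\delta\downarrow0$, obtaining
\begin{equation}\label{Fu}
 \|F\|\le50\pi\eps^{-2}u\qquad\text{on }\Omega .
\end{equation}

Let $\Delta$ be the closed disk with center $-\sigma$ and radius
$\sigma/2$. By Harnack's inequality, $u\le3u(-\sigma)$ on $\Delta$. If
$\Delta\subset\Omega$, then the coefficient of $e^{-i\vartheta}$ in the
Fourier series of $F(-\sigma+\frac\sigma2e^{i\vartheta})$ is
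$\frac\sigma2\GG'(\sigma)$. So \eqref{Fu} implies
\begin{equation}\label{Gu}
 \|\GG'(\sigma)\|\le300\pi\eps^{-2}\,u(-\sigma)/\sigma .
\end{equation}
If $\Delta\not\subset\Omega$, then $u(-\sigma)\ge\eps/(30\pi)$ by
\eqref{ubig}, and \eqref{Gu} follows from \eqref{basic}. Finally,
\[
 u(-\sigma)=\frac{2\sigma}\pi\int_{E_0}\frac{\mathrm dr}{\sigma^2+r^2}
 \le\frac{4\sigma}\pi\int_{E_0}\frac{\mathrm dr}{(\sigma+r)^2},
\]
which proves \eqref{deriv}.
\end{proof}

\section{Construction of pairs with large transfer functions}

In this section $\T$ is an exponentially stable contraction semigroup.
Then $T=(I+A)(I-A)^{-1}$ is a contraction, and
\begin{equation}\label{Cayley}
 (I-zT)^{-1}=\frac{1+s}2(I-A)R(s),\qquad z=\frac{1-s}{1+s},\quad\Re s\ge0 .
\end{equation}
Let $D_T=(I-T^*T)^{1/2}$ and $D_{T^*}=(I-TT^*)^{1/2}$, so that
$TD_T=D_{T^*}T$. Telescoping sums give
\begin{equation}\label{tele}
 \sum_{n\ge0}\|D_TT^nx\|^2\le\|x\|^2,\qquad
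 \sum_{n\ge0}\|D_{T^*}T^{*n}x\|^2\le\|x\|^2 .
\end{equation}
We use the \emph{characteristic function} of Sz.-Nagy and Foia\c s
\cite[Chapter VI]{NF}, regarded as an operator on all of $X$:
\[
 \Theta(z)=-T+zD_{T^*}(I-zT^*)^{-1}D_T .
\]
By \eqref{Cayley}, $\Theta$ is norm continuous on
$\overline\D\setminus\{-1\}$. A direct computation gives the standard
identities
\begin{align}
 \|x\|^2-\|\Theta(z)x\|^2&=(1-|z|^2)\,\|(I-zT^*)^{-1}D_Tx\|^2,\notag\\
 \Theta(z)D_T&=D_{T^*}(I-zT^*)^{-1}(zI-T).\label{ThetaD}
\end{align}
In particular, $\|\Theta\|\le1$ on $\D$, and $\Theta^*\Theta=I$ on
$\partial\D\setminus\{-1\}$. The next lemma turns approximate eigenvalues
of $A$ into approximate zeros of $\Theta$.

\begin{lemma}\label{zero}
Let $\xi=-\Re\la>0$, $\eps\le3/4$ and $a=(1+\la)/(1-\la)$. If
$\|(\la I-A)v\|\le\eps\xi$ for a unit vector $v\in D(A)$, then
$\|\Theta(a)e\|\le\eps$ for a unit vector $e\in X$.
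\end{lemma}

\begin{proof}
For $x=(I-A)v$ we have
\[
 \|D_Tx\|^2=-4\Re\langle Av,v\rangle\ge4(1-\eps)\xi\ge\xi,\qquad
 (aI-T)x=\frac{2(\la I-A)v}{1-\la}.
\]
By \eqref{tele},
$\|D_{T^*}(I-aT^*)^{-1}\|\le(1-|a|^2)^{-1/2}=|1-\la|/(2\sqrt\xi)$. Now
\eqref{ThetaD} gives $\|\Theta(a)D_Tx\|\le\eps\sqrt\xi$. Take
$e=D_Tx/\|D_Tx\|$.
\end{proof}

Next we produce admissible pairs. We write $X^*=\Lscr(X,\C)$ and
\[
 K_z(\zeta)=\frac z{1-z\zeta},\qquad z\in\D .
\]

\begin{lemma}\label{realize}
Let $\phi:\D\to X^*$ and $\psi:\D\to X$ be analytic, with
$\|\phi\|_\infty,\|\psi\|_\infty\le1$. Then there is a normalized scalar
pair with a transfer function given on $\C_0$ by
\[
 \GG(s)=\int_{\partial\D}\phi(\zeta)\Theta(\zeta)^*\psi(\zeta)\,
 K_z(\zeta)\,\zeta\dd m(\zeta),\qquad z=\frac{1-s}{1+s}.
\]
\end{lemma}

\begin{proof}
For $f=\sum f_n\zeta^n\in H^2(X)$ and $g=\sum g_n\zeta^n\in H^2(X^*)$ put
\[
 W_1f=\sum_nT^nD_{T^*}f_n\in X,\qquad W_2g=\sum_ng_nD_TT^n\in X^* .
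\]
By \eqref{tele}, $W_1$ and $W_2$ are contractions. Also
$W_1(\zeta f)=TW_1f$ and $W_2(\zeta g)=(W_2g)T$. The Fourier series of
$\Theta(\zeta)^*$ is $-T^*+\sum_{n\ge0}\bar\zeta^{\,n+1}D_TT^nD_{T^*}$.
Therefore
\begin{equation}\label{pairing}
 (W_2g)(W_1f)=\int g\,\Theta^*f\,\zeta\dd m ,
\end{equation}
first for polynomials and then by continuity.

Let $b=W_1\psi$ and $c=W_2\phi$. For each scalar polynomial $p$ we have
$\|cp(T)\|=\|W_2(p\phi)\|\le\|p\|_2$. This means that
$\sum_n|cT^nx|^2\le\|x\|^2$ for all $x\in X$. Define
\[
 C=c(I-A)/\sqrt2,\qquad B=(I-A)b/\sqrt2\in X_{-1}.
\]
By \eqref{Cayley}, $CR(s)x=\frac{\sqrt2}{1+s}\sum_nz^ncT^nx$. For
$s=i\tau$ we have $\mathrm dm(z)=\mathrm d\tau/(\pi(1+\tau^2))$. So the
Paley--Wiener theorem gives, for $x\in D(A)$,
\[
 \int_0^\infty|C\T_tx|^2\dd t=\sum_n|cT^nx|^2\le\|x\|^2 .
\]
In the same way, $\|p(T)b\|\le\|p\|_2$ implies $\|B\|_\ad\le1$. The
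transfer function with $\GG(1)=0$ is
\[
 \GG(s)=(1-s)CR(s)R(1)B=zc(I-zT)^{-1}b=c\,W_1(K_z\psi).
\]
Now apply \eqref{pairing}.
\end{proof}

The following theorem shows that Theorem \ref{upper} is sharp. Part (b)
will be used to construct well-posed systems that are not regular. With
$M$ from Lemma \ref{interp}, we fix the absolute constants
\[
 \eps_0=\frac1{8M^2},\qquad \gamma=\frac{10^{-6}}{2M^3}.
\]

\begin{theorem}\label{lower}
Let $\T$ be an exponentially stable contraction semigroup and let
$0<\eps\le\eps_0$. Let $s=\sigma+i\om$ and $s'=\sigma'+i\om$, where
$0<\sigma<\sigma'<\infty$.
\begin{itemize}
\item[(a)] There is a normalized scalar pair with
$|\GG(s)-\GG(s')|\ge\gamma\,\ell_\om(\sigma,\sigma')$.
\item[(b)] If $\ell_\om(\sigma,\sigma')\ge2$, then there is a normalized
scalar pair with a transfer function such that $|\GG|\le1$ on $\C_0$ and
$|\GG(s)-\GG(s')|\ge\gamma$.
\end{itemize}
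\end{theorem}

\begin{proof}
Replacing $(A,B,C)$ by $((A-i\om I)/\sigma,B/\sqrt\sigma,C/\sqrt\sigma)$
preserves the admissibility bounds and reduces the theorem to $\om=0$,
$\sigma=1$. We may assume that $\ell:=\ell_0(1,\sigma')>0$. Put
\[
 z_0=\frac{1-\sigma'}{1+\sigma'}\in(-1,0),\qquad K=K_{z_0},\qquad
 w(r)=\frac{\sigma'-1}{(1+r)(\sigma'+r)},
\]
so that $\ell=\int_{E_0}w(r)\dd r$.

\smallskip\noindent
\emph{Step 1: choice of points.} The intervals $I(\la)$, $\la\in\Sigma$,
cover $E_0$. Finitely many of them cover a compact set on which the
integral of $w$ is at least $\ell/2$. By Vitali's lemma, we can select
disjoint intervals $I(\la_j)$ whose concentric triples cover this set. Put
$\xi_j=-\Re\la_j$. The triple of $I(\la_j)$ has length $\xi_j$, and on it
$r\ge|\la_j|/2$, so that $w(r)\le4w(|\la_j|)$. Hence
$\sum_j\xi_jw(|\la_j|)\ge\ell/8$.

For each $j$, one of the operators $\la_jI-A$ and $(\la_jI-A)^*$ maps some
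unit vector to a vector of norm less than $\eps\xi_j$. Otherwise we would
have $d(\la_j)\ge\eps\xi_j$. We keep only the points of one type, which
carry at least half of the above sum. We may assume that it is the first
type, since the pair $(C^*,B^*)$ for $A^*$ has the transfer function
$\overline{\GG(\bar s)}$.

Let $a_j$, $\kappa$, $\chi_j$ be as in Lemma \ref{interp}. By Lemma
\ref{zero} there are unit vectors $e_j$ with $\|\Theta(a_j)e_j\|\le\eps$.
A short computation gives
\begin{equation}\label{S}
 S:=\int|K|\dd\kappa
 =\sum_j\frac{2\xi_j(\sigma'-1)}{|1-\la_j|\,|\sigma'-\la_j|}
 \ge2\sum_j\xi_jw(|\la_j|)\ge\frac\ell8 .
\end{equation}

\smallskip\noindent
\emph{Step 2: a family of pairs.} Let $\beta$ be the finite Blaschke
product with the simple zeros $a_j$. Define
\[
 \phi=\sum_j\chi_j\langle\cdot,e_j\rangle,\quad
 \psi_0=\sum_j\chi_je_j,\quad
 \psi_1=\sum_j\chi_j\Theta(a_j)e_j,\quad
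 \psi=\frac{\Theta\psi_0-\psi_1}\beta .
\]
These functions are analytic on $\D$, and they are bounded by $M$, $M$,
$M\eps$ and $2M$, respectively. Let $F=\phi\Theta^*\psi\in L^\infty$.
Since $\Theta^*\Theta=I$ almost everywhere on $\partial\D$,
\begin{equation}\label{close}
 (\phi\psi_0)(a_j)=1,\qquad
 |\phi\psi_0-\beta F|=|\phi\Theta^*\psi_1|\le M^2\eps\le\tfrac18
 \quad\text{a.e. on }\partial\D .
\end{equation}
For $h\in H^\infty$ and $z\in\D$ put
\[
 g_h(z)=\int FhK_z\,\zeta\dd m .
\]
Then $g_h(0)=0$, and $h\mapsto g_h(z)$ is weak$^*$ continuous. Suppose
that $\|h\|_\infty\le1$. By Lemma \ref{realize}, applied to $\phi/M$ and
$h\psi/(2M)$, the function
\begin{equation}\label{Gh}
 s\mapsto\frac1{2M^2}\,g_h\Big(\frac{1-s}{1+s}\Big)
\end{equation}
is a transfer function of a normalized scalar pair.

\smallskip\noindent
\emph{Step 3: duality, and the proof of (a).} For $k\in H^\infty$ let
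\[
 N(k)=\max_{\|h\|_\infty\le1}\Big|\int Fhk\,\zeta\dd m\Big| .
\]
The annihilator of $H^1$ in $L^\infty$ is $\zeta H^\infty$. Hence $N(k)$
is the distance in $L^1$ from $Fk$ to $H^1$. Choose $u\in L^1$ with
$Fk-u\in H^1$ and $\|u\|_1\le2N(k)$. The function
\[
 q=\phi\psi_0k-\beta(Fk-u)
\]
belongs to $H^1$. By \eqref{close}, $q(a_j)=k(a_j)$, and
$|q|\le|k|/8+|u|$ on $\partial\D$. As $|q|^{1/2}\le P[|q|^{1/2}]$ on $\D$,
we obtain
\begin{equation}\label{key}
 |k|^{1/2}\le\frac1{\sqrt8}\,P[|k|^{1/2}]+P[|u|^{1/2}]
 \qquad\text{at each point }a_j .
\end{equation}

Take $k=K$. Lemma \ref{interp}(c) applies to $-K$, so the first term on
the right of \eqref{key} is at most $\frac12|K|^{1/2}$. Thus
$|K|\le4P[|u|^{1/2}]^2$ at each $a_j$, and Lemma \ref{interp}(b) gives
$S\le4M\|u\|_1\le8MN(K)$. By \eqref{S}, there is $h$ with
$\|h\|_\infty\le1$ and $|g_h(z_0)|\ge\ell/(64M)$. In view of \eqref{Gh},
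this proves (a).

\smallskip\noindent
\emph{Step 4: the proof of (b).} Now $\log\sigma'\ge\ell\ge2$, so that
$|z_0|\ge1/2$ and $S\ge1/4$. For a finite set $Z\subset\D$ let
\[
 \eta=\max\{\,|g_h(z_0)|\ \ |\ \|h\|_\infty\le1,\ |g_h|\le1\text{ on }Z\}.
\]
We claim that $\eta\ge10^{-6}/M$ for every $Z$. By weak$^*$ compactness,
this yields one $h$ with $\|h\|_\infty\le1$, $|g_h|\le1$ on $\D$ and
$|g_h(z_0)|\ge10^{-6}/M$, and (b) follows from \eqref{Gh}. To prove the
claim, we may assume that $\eta\le10^{-4}$.

The functional $(h,g_h|_Z)\mapsto g_h(z_0)$ has norm $\eta$ on a subspace
of $H^\infty\times l^\infty(Z)$, with the maximum norm. Extending it by
the Hahn--Banach theorem, we find numbers $\mu_z$, $z\in Z$, such that
\[
 \sum_z|\mu_z|\le\eta,\qquad N(k)\le\eta\quad\text{for}\quad
 k=K-\sum_z\mu_zK_z .
\]
Split each number $\mu_zz$ as $\sum_{l=0}^3i^l\nu_{l,z}$, with
$0\le\nu_{l,z}\le|\mu_z|$. Then
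\[
 K=k+\sum_{l=0}^3i^lf_l,\qquad
 f_l(\zeta)=\sum_z\frac{\nu_{l,z}}{1-z\zeta},\qquad
 \Re f_l\ge0,\quad 0\le f_l(0)\le\eta .
\]
We use \eqref{key} for this $k$, with $\|u\|_1\le2\eta$. By Lemma
\ref{interp}(c), the first term on its right-hand side is at most
$\frac12(|K|^{1/2}+\sum_l|f_l|^{1/2})$. Since also
$|K|^{1/2}\le|k|^{1/2}+\sum_l|f_l|^{1/2}$, we get
\[
 |K|^{1/2}\le3\sum_l|f_l|^{1/2}+2P[|u|^{1/2}]
 \qquad\text{at each point }a_j .
\]
So at each $a_j$, either $|K|\le16P[|u|^{1/2}]^2$, or $|f_l|\ge|K|/576$
for some $l$. The points of the first kind contribute at most $32M\eta$ to
$S$.

For the points of the second kind, fix $l$ and write $f=f_l$. Partition
$\D$ into the sets
\[
 \Omega_n=\{\zeta\in\D\ |\ 2^{-n}\le|1-z_0\zeta|<2^{1-n}\},\qquad n\ge0,
\]
and put $\Omega_{-1}=\emptyset$. On $\Omega_n$ we have
$2^{n-2}\le|K|\le2^n$. Let $f^{[n]}$ be the sum of those terms of $f$ for
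which $\bar z\in\Omega_{n-1}\cup\Omega_n\cup\Omega_{n+1}$. For the other
$z$ and for $a\in\Omega_n$,
\[
 |1-za|\ge|a-\bar z|\ge\big|\,|1-z_0a|-|1-z_0\bar z|\,\big|\ge2^{-n-1}.
\]
Hence $|f-f^{[n]}|\le2^{n+1}\eta\le8\eta|K|\le|K|/1152$ on $\Omega_n$. At
a point of $\Omega_n$ where $|f|\ge|K|/576$, we therefore have
$|f^{[n]}|\ge2^n/5000$. By Lemma \ref{interp}(c),
\[
 \int_{\{|f|\ge|K|/576\}}|K|\dd\kappa
 \le\sum_n2^n\,\kappa\{|f^{[n]}|\ge2^n/5000\}
 \le20000M\sum_nf^{[n]}(0).
\]
The last sum is at most $3\eta$. Adding over the four values of $l$, we
obtain $1/4\le S\le(32+240000)M\eta$. This proves the claim.
\end{proof}

\section{Well-posedness, regularity and feedback}

Theorem \ref{lower} gives a different pair for each segment. The next
lemma combines infinitely many such pairs into one, by a gliding hump
argument.

\begin{lemma}\label{hump}
Assume \eqref{contr}. Let $(B_j,C_j)$, $j\in\N$, be normalized scalar
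pairs with transfer functions $\GG_j$. Let $s_j,s_j'\in\C_0$ satisfy
$\Re s_j'\ge\Re s_j\to\infty$, and suppose that
\[
 \Delta_j=\GG_j(s_j)-\GG_j(s_j')\qquad\text{satisfies}\qquad
 |\Delta_j|\ge\delta>0 .
\]
Then, after passing to a subsequence, there are scalar admissible pairs
$(B,C^\theta)$, $\theta\in l^\infty$, with $C^\theta$ linear in $\theta$,
$\|B\|_\ad\le3$ and $\|C^\theta\|_\ad\le3\|\theta\|_\infty$, whose
transfer functions satisfy
\begin{equation}\label{humpest}
 |\GG^\theta(s_j)-\GG^\theta(s_j')-\theta_j\Delta_j|
 \le\tfrac\delta4\|\theta\|_\infty\qquad\forall\, j\in\N .
\end{equation}
If $|\GG_j|\le1$ on $\C_0$ for all $j$, then we can also arrange that
$\GG^\theta$ is bounded on $\C_0$ for the sequence $\theta_j=(-1)^j$.
\end{lemma}

\begin{proof}
Let $p_j=\sqrt{\Re s_j}$. For numbers $q_j>p_j$ chosen below, put
\[
 Q_j=J_{q_j}-J_{p_j},\quad b_j=Q_jB_j\in X,\quad c_j=C_jQ_j\in X^*,\quad
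 \HH_{lj}(s)=c_lR(s)b_j .
\]
We have $\|Q_j\|\le2$, and $Q_j,Q_j^*\to0$ strongly. From
$R(s)=(I+R(s))R(s+1)$ and \eqref{basic}, we get
$\|C_jR(s)\|,\|R(s)B_j\|\le2$ on $\C_0$. We need four facts.

(i) \emph{The $q_j$ can be chosen so that
$\HH_{jj}(s_j)-\HH_{jj}(s_j')-\Delta_j\to0$.} Indeed,
\[
 \HH_{jj}(s_j)-\HH_{jj}(s_j')=(s_j'-s_j)\,C_jR(s_j)Q_j^2R(s_j')B_j ,
\]
and $Q_j^2=J_{q_j}^2+(J_{p_j}-2J_{q_j})J_{p_j}$. If $q_j$ is large, then
the contribution of $J_{q_j}^2$ is within $1/j$ of $\Delta_j$. The other
contribution equals
$C_j[R(s_j)-R(s_j')](J_{p_j}-2J_{q_j})J_{p_j}B_j$. By \eqref{basic}, its
modulus is at most $3\sqrt{p_j/\Re s_j}$, which tends to $0$.

(ii) \emph{For fixed $l$, $\HH_{lj}$ and $\HH_{jl}$ tend to $0$ uniformly
on $\C_0$ as $j\to\infty$.} This follows from
$|\HH_{lj}|\le2\|c_lQ_j\|$ and $|\HH_{jl}|\le2\|Q_jb_l\|$.

(iii) \emph{We have $\|R(1)b_j\|\to0$ and $\|c_jR(1)\|\to0$, and
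$\HH_{jj}-\HH_{jj}(1)\to0$ uniformly on bounded subsets of $\C_0$. For
fixed $j$, $\HH_{jj}(s)\to0$ as $|s|\to\infty$ in $\C_0$.} The first two
limits follow from $(J_r-I)R(1)=AR(1)R(r)$ and \eqref{basic}. The third
follows from $\HH_{jj}(s)-\HH_{jj}(1)=(1-s)c_jR(s)R(1)b_j$. The last holds
because $\HH_{jj}$ is the Laplace transform of an integrable function.

(iv) \emph{The operators $\Psi_j=\Psi_{c_j}$ satisfy $\|\Psi_j\|\le2$, and
$\|\Psi_j\Psi_l^*\|+\|\Psi_j^*\Psi_l\|\to0$ as $j\to\infty$, for fixed
$l$.} To see this, note that $\Psi_{C_j}$ intertwines $\T$ with the left
shift semigroup on $L^2[0,\infty)$. Thus
$\Psi_j=\Psi_{C_j}Q_j=\widetilde Q_j\Psi_{C_j}$, where $\widetilde Q_j$ is
formed like $Q_j$ from the generator of the left shift. Hence
$\Psi_j,\Psi_j^*\to0$ strongly. Each $\Psi_l$ is Hilbert--Schmidt, because
$\int_0^\infty\|c_l\T_t\|^2\dd t<\infty$. This implies (iv). The same
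statement holds for the output maps of $b_j^*$ with respect to $\T^*$.

Let $\eta=\delta/20$. Using (i)--(iv), we choose inductively a subsequence
and radii $0=r_1<r_2<\cdots\to\infty$ with the following properties:
\begin{itemize}
\item the error in (i) is at most $\eta$, and
$\sum_{l\ne j}\sup_{\C_0}|\HH_{lj}|\le\eta$ (sum over both indices);
\item $|s_j|,|s_j'|\in(r_j,r_{j+1})$;
\item $|\HH_{jj}(s)-\HH_{jj}(1)|\le\eta2^{-j}$ for $s\in\C_0$ with
$|s|\le r_j$;
\item $|\HH_{jj}(s)|\le\eta2^{-j}$ for $s\in\C_0$ with $|s|\ge r_{j+1}$;
\item $\sum_j(\|R(1)b_j\|+\|c_jR(1)\|)<\infty$;
\item $\sum_{l\ne j}(\|\Psi_j\Psi_l^*\|^{1/2}+\|\Psi_j^*\Psi_l\|^{1/2})\le1$,
and likewise for the $b_j^*$.
\end{itemize}
The series $B=\sum_jb_j$ and $C^\theta=\sum_j\theta_jc_j$ converge in
$X_{-1}$ and in $\Lscr(X_1,\C)$. By the Cotlar--Stein lemma
\cite[Chapter VII]{St}, their partial sums have admissibility bounds at
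most $3$ and $3\|\theta\|_\infty$. By Fatou's lemma, so do $B$ and
$C^\theta$. From \eqref{tf},
\[
 \GG^\theta(s)-\GG^\theta(s')
 =\sum_{l,n}\theta_l\,[\HH_{ln}(s)-\HH_{ln}(s')].
\]
Take $s=s_j$ and $s'=s_j'$. The terms with $l\ne n$ contribute at most
$2\eta\|\theta\|_\infty$, and so do the terms with $l=n\ne j$. The
remaining term is within $\eta\|\theta\|_\infty$ of $\theta_j\Delta_j$.
This proves \eqref{humpest}.

Suppose now that $|\GG_j|\le1$ on $\C_0$. Division by the Blaschke factor
$(r-s)/(r+s)$ shows that the operator $L_r$ from \eqref{Lr} has norm at
most $2$ on $H^\infty(\C_0)$. Applying \eqref{Lr} twice gives
$\HH_{jj}=(L_{q_j}-L_{p_j})^2\GG_j$, so that $|\HH_{jj}|\le16$. We may
therefore require, when choosing the subsequence, that
$\sum_j|\HH_{jj}(1)-h_0|<\infty$ for some $h_0\in\C$. Let
$\theta_j=(-1)^j$. For $s\in\C_0$ with $r_n\le|s|<r_{n+1}$, we have
\[
 \Big|\GG^\theta(s)-\GG^\theta(1)-(-1)^n\HH_{nn}(s)
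 +\sum_{j\le n}(-1)^j\HH_{jj}(1)\Big|\le3\eta .
\]
The alternating sums are bounded, and hence so is $\GG^\theta$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $A$ generate a semigroup on a Hilbert space that satisfies
\eqref{contr}. Let $\ell_\om$ be defined by \eqref{Sigma} and \eqref{ell},
with any $\eps\in(0,\eps_0]$.

\smallskip\noindent
{\rm(1)} The following are equivalent to {\rm(P1)}:
\begin{itemize}
\item[(1a)] $\ell_0(1)<\infty$;
\item[(1b)] every admissible pair is $\Lambda$-compatible;
\item[(1c)] every well-posed scalar pair is regular.
\end{itemize}

\noindent
{\rm(2)} The following are equivalent to {\rm(P2)}:
\begin{itemize}
\item[(2a)] $\sup_\om\ell_\om(1)<\infty$;
\item[(2b)] every admissible pair is well-posed and regular;
\item[(2c)] every scalar admissible pair is well-posed;
\item[(2d)] for every scalar admissible pair, $A+kB\CL$ generates a
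strongly continuous semigroup for all sufficiently small $k>0$.
\end{itemize}

\noindent
{\rm(3)} The following are equivalent to {\rm(P3)}:
\begin{itemize}
\item[(3a)] $\sup_\om\ell_\om(\sigma)\to0$ as $\sigma\to\infty$;
\item[(3b)] every scalar admissible pair is strictly proper;
\item[(3c)] for every scalar admissible pair, $A+B\CL$ generates a
strongly continuous semigroup.
\end{itemize}

\noindent
In each part, condition {\rm(a)} implies all the other conditions for
every exponentially stable semigroup and every $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Here we use only exponential stability. Each of (2a)
and (3a) implies (1a). Assume (1a), so that $\ell_0(\sigma)\to0$ as
$\sigma\to\infty$. By Theorem \ref{upper}, $\GG(\sigma)$ converges in norm
for every normalized pair. This gives (1b), hence (P1) and (1c). From now
on, whenever (1a) holds, we choose $\GG(s)=\CL R(s)B$, which tends to $0$
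at $+\infty$. By Theorem \ref{upper} and \eqref{basic}, normalized pairs
satisfy
\begin{equation}\label{far}
 \|\GG(\sigma+i\om)\|\le M_\eps\,\ell_0(\sigma)+\frac{|\om|}{2\sigma}.
\end{equation}
So we may let $\sigma'\to\infty$ in Theorem \ref{upper}, obtaining
\begin{equation}\label{pointwise}
 \|\GG(\sigma+i\om)\|\le M_\eps\,\ell_\om(\sigma).
\end{equation}
Thus (2a) implies (2b), (P2) and (2c), while (3a) implies (P3) and (3b).
By Proposition \ref{feedback}, (2b) implies (2d), and (3b) implies (3c).

It remains to prove that (1c) implies (1a), that each of (2c) and (2d)
implies (2a), and that (3c) implies (3a).

\smallskip\noindent
\emph{(1c) implies (1a).} Suppose that $\ell_0(1)=\infty$. For $s_j=j$
there are real $s_j'>j$ with $\ell_0(s_j,s_j')\ge2$. Apply Theorem
\ref{lower}(b), and then Lemma \ref{hump} with $\theta_j=(-1)^j$. We get a
scalar admissible pair such that $\GG$ is bounded on $\C_0$ and
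$|\GG(s_j)-\GG(s_j')|\ge3\gamma/4$ along a subsequence. This pair is
well-posed and not regular.

\smallskip\noindent
\emph{(2c) implies (2a).} Suppose that (2a) fails. Since
$\ell_\om(j)\ge\ell_\om(1)-\log j$, there are $\om_j$ with
$\ell_{\om_j}(j)>j$. Put
\begin{equation}\label{points}
 s_j=j+i\om_j,\qquad s_j'=\sigma_j'+i\om_j .
\end{equation}
For all sufficiently large $\sigma_j'$, Theorem \ref{lower}(a) gives
normalized scalar pairs with $|\Delta_j|\ge\gamma j$. Lemma \ref{hump},
with $\theta_j=1$, gives a scalar admissible pair whose transfer function
is unbounded on every right half-plane.

\smallskip\noindent
\emph{Each of (2d) and (3c) implies (1a).} If (1a) fails, then we have
found a scalar admissible pair with $R(1)B\notin D(\CL)$. Let $k>0$ and
let $x$ be in the domain of $A+kB\CL$. Then $x-kR(1)B\CL x\in D(A)$. Since
$x\in D(\CL)$, this forces $\CL x=0$ and $x\in D(A)$. So $A+kB\CL$ is the
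restriction of $A$ to $\ker C$, and $C\ne0$. A proper restriction of a
generator is not a generator.

\smallskip\noindent
\emph{(2d) implies (2a), and (3c) implies (3a).} We may now assume (1a).
If (2a) fails, choose $\om_j$ as above and put $\delta=\gamma$. If (3a)
fails, choose $\delta>0$ and $\om_j$ with $\gamma\ell_{\om_j}(j)>\delta$
for all $j$. In both cases, take $\sigma_j'$ in \eqref{points} so large
that Theorem \ref{lower}(a) gives pairs with $|\Delta_j|\ge\delta$, and
with $|\Delta_j|\ge\gamma j$ in the first case. By \eqref{far}, we may also
require that $|\GG(s_j')|\le\delta/36$ for all normalized scalar pairs.

The pairs from Lemma \ref{hump} then satisfy
$|\GG^\theta(s_j')|\le\frac\delta4\|\theta\|_\infty$, so that
\[
 |\GG^\theta(s_j)/\Delta_j-\theta_j|\le\tfrac12\|\theta\|_\infty
 \qquad\forall\, j\in\N .
\]
Hence the linear map $\theta\mapsto(\GG^\theta(s_j)/\Delta_j)_j$ is
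invertible on $l^\infty$. Given any numbers $w_j$ with
$\sup_j|w_j/\Delta_j|<\infty$, we thus find a scalar admissible pair
$(B,C)$ such that $\GG(s_j)=w_j$ for all $j$.

If $k\GG(s)=1$, then $x=R(s)B$ is nonzero and
$(A+kB\CL)x=(sx-B)+B=sx$. In the case where (3a) fails, take $w_j=1$. Then
$A+B\CL$ has the eigenvalues $s_j$, with $\Re s_j\to\infty$, and so it is
not a generator. In the case where (2a) fails, we have
$|\Delta_j|\to\infty$. Choose positive integers $w_j\le1+|\Delta_j|$ so
that each positive integer occurs infinitely often. Then, for the same
reason, $A+\frac1nB\CL$ is not a generator for any $n\in\N$.
\end{proof}

\begin{remark}
Suppose that (P3) holds. Let $B,L$ be admissible control operators with
input spaces $U,Y$, and let $F,C$ be admissible observation operators with
output spaces $U,Y$. Apply Proposition \ref{feedback} to the pair formed
by $[B\ \ L]$ and $\left[\begin{smallmatrix}F\\ C\end{smallmatrix}\right]$.
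It shows that the observer based controller
\[
 \dot{\hat x}=(A+BF_\Lambda+L\CL)\hat x-Ly,\qquad u=F_\Lambda\hat x
\]
is a regular system even when it is disconnected from the plant. So it
needs no internal loop in the sense of \cite{WC}. By (3c), for
quasi-contractive semigroups, (P3) is also necessary for this to hold for
all such $B,L,F,C$.
\end{remark}

\section{Groups, Schr\"odinger equations and a counterexample}

By a theorem of Haase \cite{Ha}, every group generator on a Hilbert space
has the form $iH+V$, where $V$ is bounded and $H$ is self-adjoint for an
equivalent inner product. Thus the next result covers all groups.
Multiplicities play no role in it.

\begin{corollary}\label{groups}
Let $A=iH+V$, with $H$ self-adjoint and $V\in\Lscr(X)$. Put
\[
 \Nscr=\{n\in\Z\ |\ [n,n+1)\cap\sigma(H)\ne\emptyset\},\qquad
 S_\om(\sigma)=\sum_{n\in\Nscr}\frac1{\sigma+|n-\om|}.
\]
Then {\rm(P1)} holds if and only if $S_0(1)<\infty$, {\rm(P2)} holds if
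and only if $\sup_\om S_\om(1)<\infty$, and {\rm(P3)} holds if and only if
$\sup_\om S_\om(\sigma)\to0$ as $\sigma\to\infty$.
\end{corollary}

\begin{proof}
Let $\eps=\eps_0$ and $\alpha=2(\|V\|+2)/\eps$. The semigroup generated by
$A-\alpha I$ satisfies \eqref{contr}. For this generator, $d(\la)$ differs
from $\dist(\la,-\alpha+i\sigma(H))$ by at most $\|V\|$. Hence $\Sigma$
contains the open disks of radius $1$ centered at the points $-\alpha+in$,
$n\in\Nscr$. It is contained in the union of the concentric disks of a
larger radius, which depends only on $\|V\|$. The circular projections of
these disks lie within a bounded distance of the points $|n-\om|$, and so
they have bounded overlap. Therefore
$\ell_\om(\sigma)\asymp S_\om(\sigma)$, uniformly for $\om\in\R$ and
$\sigma\ge1$. Now apply Theorem \ref{main}.
\end{proof}

By a \emph{Zoll manifold} we mean a closed Riemannian manifold whose
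geodesics are all closed, with the same minimal period. Round spheres are
examples.

\begin{corollary}
Let $A=-i\Delta+V$ on $L^2$, where $V$ is any bounded operator.
\begin{itemize}
\item[(a)] On a Zoll manifold, and on a compact metric graph with
self-adjoint vertex conditions, every admissible pair is strictly proper.
Moreover, $\|\CL R(s)B\|=\Oscr((\Re s)^{-1/2})$ as $\Re s\to\infty$.
\item[(b)] On a flat torus of dimension at least $2$, and on a rectangle
with Dirichlet or Neumann conditions, there is a scalar admissible pair
that is not well-posed, and a well-posed scalar pair that is not regular.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $H=-\Delta$. On a Zoll manifold, $\sigma(H)$ lies within a bounded
distance of a set $\{a(k+b)^2\ |\ k\in\N\}$ with $a>0$, see \cite{We,CV}.
On a graph, the resolvent of $H$ is a finite rank perturbation of the
resolvent for Dirichlet conditions on all the edges. Hence the two
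eigenvalue counting functions differ by a bounded amount. In both cases,
every interval of length $L\ge1$ contains $\Oscr(\sqrt L)$ points of
$\Nscr$. Summing over dyadic intervals around $\om$ gives
$S_\om(\sigma)=\Oscr(\sigma^{-1/2})$, uniformly in $\om$. Now use
\eqref{pointwise} and the proof of Corollary \ref{groups}.

(b) Here $\sigma(H)$ contains the numbers $Q(p,p)$, $p\in\N^2$, for some
inner product $Q$ on $\R^2$. For $L\ge2$ we count the pairs
$p,p'\in\{1,\dots,L\}^2$ with $|Q(p,p)-Q(p',p')|<1$. With $u=p-p'$ and
$v=p+p'$, their number is at most the number of $u,v\in\Z^2$ such that
$|u|,|v|\le3L$ and $|Q(u,v)|<1$.

There are $\Oscr(L^2)$ such pairs with $u=0$ or $v=0$. Otherwise, write
$u=ju_0$ and $v=kv_0$, with $j,k\in\N$ and with primitive vectors
$u_0,v_0$. By symmetry, it suffices to count the pairs with $j\le k$. For
given $j,k,v_0$, the vector $u_0$ lies in a symmetric convex set of area
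$\Oscr(L/(k|v_0|))$. A symmetric convex set of area $a$ contains at most
$2a+2$ primitive vectors. Indeed, unless they are all parallel,
consecutive ones span non-overlapping triangles of area at least $1/2$.
Since $k|v_0|\le3L$, there are $\Oscr(L/(k|v_0|))$ choices of $u_0$.
Summing over $v_0$ gives $\Oscr(L^2/k^2)$, and summing over
$j\le k\le3L$ gives $\Oscr(L^2\log L)$.

By the Cauchy--Schwarz inequality, the $L^2$ numbers $Q(p,p)$ occupy at
least $cL^2/\log L$ of the intervals $[n,n+1)$, with $c>0$. These numbers
are $\Oscr(L^2)$. So, for large $t$, the set $\Nscr$ has at least
$c't/\log t$ points in $[0,t]$, with $c'>0$. Hence $S_0(1)=\infty$, and
(1c) and (2c) of Theorem \ref{main} both fail.
\end{proof}

\begin{remark}
The three properties are distinct, even for unitary groups. By Corollary
\ref{groups}, the set $\Nscr=\{8^k+j\ |\ k\in\N,\ 1\le j\le2^k\}$ gives
(P1) but not (P2). The set $\Nscr=\{8^k+kj\ |\ k\in\N,\ 1\le j\le2^k\}$
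gives (P2) but not (P3), since $S_{8^k}(\sigma)\to\log2$ as $k\to\infty$,
for each fixed $\sigma$.

In Theorem \ref{main}, the spectrum cannot replace the pseudospectrum. The
generator of the nilpotent shift on $L^2[0,1]$ has empty spectrum. Its
resolvent norm grows exponentially with $-\Re\la$, so $\Sigma$ contains a
half-plane and (P1) fails.
\end{remark}

Finally, we show that the contractivity assumption cannot be dropped from
parts (1) and (2) of Theorem \ref{main}. We use a multiplier on a
conditional basis, a well-known source of counterexamples in semigroup
theory \cite{BC}.

\begin{proposition}\label{counter}
There are generators $A$ and $A_0$ of exponentially stable semigroups on
Hilbert spaces, with the same spectrum and with
$\|(sI-A)^{-1}\|\asymp\|(sI-A_0)^{-1}\|$ on the whole resolvent set, such
that $A$ has {\rm(P1)} and {\rm(P2)}, while $A_0$ has neither.
\end{proposition}

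\begin{proof}
Let $\xi_k=4^{k^2}$ and $\la_k=\xi_k(-1+ik)$ for $k\ge1$. Then
$\xi_{k+1}\ge64\xi_k$ and $\xi_{k+1}\ge16|\la_k|$. Let $A_0$ be the
diagonal operator on $l^2$ with these eigenvalues. Its set $\Sigma$
contains the disks $|\la-\la_k|<\eps\xi_k/2$. Since
$\sum_k\xi_k/|\la_k|=\infty$, we have $\ell_0(1)=\infty$. By Theorem
\ref{main}, $A_0$ has neither property.

Let $X=L^2((-\pi,\pi);|t|^{1/2}\mathrm dt)$, and let $(e_k)$ be the
sequence $1,e^{it},e^{-it},e^{2it},\dots$ By Babenko's theorem \cite{Ba},
this is a Schauder basis of $X$. The usual bound on the Dirichlet kernel
gives
\begin{equation}\label{Dirichlet}
 \|e_1+\dots+e_{2n+1}\|^2=\Oscr(\sqrt n).
\end{equation}
A sequence of bounded variation defines a multiplier on this basis, with
norm controlled by its supremum and its variation. The sequence
$(e^{t\la_k})_k$ differs from the indicator of $\{k\ |\ t|\la_k|\le1\}$ by
a sequence whose $l^1$ norm is bounded in $t>0$. Hence
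$\T_te_k=e^{t\la_k}e_k$ defines a bounded strongly continuous semigroup.
It is exponentially stable, because $\sum_ke^{-t\xi_k}\to0$ as
$t\to\infty$. Let $A$ be its generator.

Let $\delta=\inf_k|s-\la_k|>0$, and consider the sequence equal to $1/s$
when $|\la_k|\le|s|/2$, and to $0$ otherwise. Its supremum and variation
are $\Oscr(1/\delta)$. By lacunarity, so is its $l^1$ distance from
$(1/(s-\la_k))_k$. Thus $\sigma(A)=\{\la_k\}$ and
$\|R(s)\|\asymp1/\delta=\|(sI-A_0)^{-1}\|$.

Let $(B,C)$ be a normalized pair for $A$, and let $e_k^*$ be the
coordinate functionals, extended to $X_{-1}$. Put
$c_k=Ce_k/\sqrt{\xi_k}\in Y$ and $b_k=e_k^*B/\sqrt{\xi_k}\in\Lscr(U,\C)$.
Both sequences are bounded, by \eqref{basic} at $s=-\overline{\la_k}$. The
Gram matrix of the functions $\sqrt{2\xi_k}\,e^{\la_kt}$ in
$L^2[0,\infty)$ has unit diagonal. Its other entries are bounded by
$2\cdot8^{-|j-k|}$, so it is bounded below by $3/7$. The admissibility of
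$C$ and \eqref{Dirichlet} now give
$\sum_{k\le n}\|c_k\|^2=\Oscr(\sqrt n)$. By the Cauchy--Schwarz inequality
on dyadic blocks, $\sum_k\|c_k\|/k<\infty$.

Expanding \eqref{tf} in the basis, we see that a transfer function is
\[
 \GG(s)=\sum_k\frac{\xi_k}{s-\la_k}\,c_kb_k .
\]
For $s\in\C_0$ we have $\xi_k/|s-\la_k|\le1$ for all $k$, and
$\xi_k/|s-\la_k|\le2/k$ for all but at most one $k$. So $\GG$ is bounded
on $\C_0$. For real $\sigma>0$ we have $\xi_k/|\sigma-\la_k|\le1/k$, so
$\GG(\sigma)\to0$ as $\sigma\to\infty$, by dominated convergence. Thus
every admissible pair for $A$ is well-posed and regular.
\end{proof}

\end{document}
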